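\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tih}{\widetilde{h}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

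\begin{document}

\begin{center}
{\bfseries\Large Recovering a generalized Wiener bridge\\[1mm]
from two Karhunen--Lo\`eve spectra}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $Y_t=B_t-g(t)\int_0^1g'(u)\,\dd B_u$, $t\in[0,1]$, where $B$ is a standard Wiener process and
$g$ is absolutely continuous with $g(0)=0$ and $\int_0^1(g'(u))^2\,\dd u=1$.
We ask whether the Karhunen--Lo\`eve eigenvalues of $Y$, together with those of $Y$ conditioned on
$Y_1=0$, determine $g$ up to sign.
We prove that they leave at most three possibilities, and we give three piecewise linear functions
which they do not distinguish.
If $g'$ is absolutely continuous and $g''$ is square integrable, then the sharp bound is two.
If $g$ is three times continuously differentiable and $g'$ is not a trigonometric polynomial of
period $4$, then $g$ is determined up to sign.
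We also parametrize all cases of non-uniqueness.
The bound three extends to Gauss vectors in Hilbert space with simple spectrum, the role of $B_1$
being played by any linear functional correlated with every Karhunen--Lo\`eve coefficient.
\end{abstract}

\section{Introduction}

This note is about the inverse of a problem solved by Barczy and Lovas \cite{BarLov}.
They considered a generalization of the Wiener bridge depending on a function $g$, and expressed its
Karhunen--Lo\`eve (KL) eigenvalues and eigenfunctions in terms of $g$.
We ask how much of $g$ can be recovered from KL eigenvalues.

Processes of this kind arise in goodness-of-fit testing with estimated parameters (Darling \cite{Dar}).
Their eigenvalues and small deviations have been studied for one-dimensional perturbations of Gauss
processes (Nazarov \cite{Naz}), finite-dimensional perturbations (Petrova \cite{Pet}) and Gauss
bridges (Chigansky, Kleptsyna and Marushkevych \cite{ChiKleMar}); see also the survey of Nazarov and
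Petrova \cite{NazPet}.
As for inverse problems, the spectrum of a rank-one perturbation reveals only products of Fourier
coefficients of the perturbing vectors (see, e.g., Dobosevych and Hryniv \cite[Section 4]{DobHry}).
The classical remedy for a lack of data, due to Borg \cite{Bor} for Sturm--Liouville operators, is to
change the boundary condition at one endpoint and to use a second spectrum.
The closest earlier result known to us is that of Zolotarev \cite{Zol}, who recovered a self-adjoint
one-dimensional perturbation of the second derivative operator from two spectra, up to complex
conjugation.
For the processes of \cite{BarLov} the answer is different: uniqueness can fail, and the largest
possible number of solutions is three.
In Appendix \ref{App} we show that this is caused by the normalization $\int_0^1(g'(u))^2\,\dd u=1$.

We write $\NN$, $\RR$ and $\CC$ for the positive integers, the real numbers and the complex numbers,
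and $s\wedge t:=\min\{s,t\}$.
Inner products and norms are denoted by $\ip{\cdot}{\cdot}$ and $\|\cdot\|$; for functions they
refer to the real space $L^2([0,1])$. The constant function $1$ is denoted by $\one$. Put
\[
 \omega_k:=\Big(k-\frac12\Big)\pi,\qquad c_k(t):=\sqrt2\cos(\omega_kt),\qquad
 d_k(t):=\sqrt2\cos(k\pi t),\qquad k\in\NN .
\]
Both $\{c_k:k\in\NN\}$ and $\{\one\}\cup\{d_k:k\in\NN\}$ are orthonormal bases of $L^2([0,1])$, and
$\ip{\one}{c_k}=(-1)^{k-1}\sqrt2/\omega_k\ne0$.

Let $\cG$ be the set of absolutely continuous $g:[0,1]\to\RR$ with $g(0)=0$ and $\|g'\|=1$.
(In \cite{BarLov}, $g$ is also assumed to be twice continuously differentiable.)
For a standard Wiener process $B$ and $g\in\cG$, let
\begin{equation}\label{defY}
 Y^g_t:=B_t-g(t)\int_0^1g'(u)\,\dd B_u,\qquad t\in[0,1].
\end{equation}
The covariance function of $Y^g$ is $s\wedge t-g(s)g(t)$, so knowing its law is the same as knowing
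$g$ up to sign. The variance of $Y_1^g$ is
\begin{equation}\label{defv}
 v_g:=1-g(1)^2=\sum_{k=1}^\infty\ip{g'}{d_k}^2 ,
\end{equation}
which vanishes only for $g(t)=\pm t$, that is, for the Wiener bridge.
Conditioning $Y^g$ on $Y^g_1=0$ gives the process
\begin{equation}\label{defZ}
 Z^g_t:=Y_t^g-\frac{t-g(t)g(1)}{v_g}\,Y_1^g,\qquad t\in[0,1],
\end{equation}
where $Z^g:=Y^g$ if $v_g=0$.
If $g(1)=0$, then $Z^g$ has Darling's covariance function $s\wedge t-st-g(s)g(t)$.

By the \emph{spectrum} of a centred Gauss process $X$ we mean the sequence $(\lambda_k)$ of its
non-zero KL eigenvalues, counted with multiplicity.
It carries the same information as the entire function $D_X(z):=\prod_k(1-z\lambda_k)$, and as the
law of $\|X\|$, since $\EE\exp(-c\|X\|^2)=D_X(-2c)^{-1/2}$ for $c\geq0$.
We write $g\sim\tg$ if $Y^g$ has the same spectrum as $Y^{\tg}$ and $Z^g$ has the same spectrum as
$Z^{\tg}$. Our object of study is
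\[
 N(g):=\text{the number of sets $\{\tg,-\tg\}$ such that $\tg\in\cG$ and $\tg\sim g$}.
\]
Even when $g$ is assumed to be smooth, its competitors $\tg$ range over the whole of $\cG$.
All the results stated in this section are proved in Section \ref{Proofs}.

We begin with what each spectrum says separately. This is standard rank-one perturbation theory.

\begin{Pro}\label{Pro1}
Let $g,\tg\in\cG$.
\begin{itemize}
\item[\rm(i)] $Y^g$ and $Y^{\tg}$ have the same spectrum if and only if
$|\ip{\tg'}{c_k}|=|\ip{g'}{c_k}|$ for all $k\in\NN$.
\item[\rm(ii)] If $v_g,v_{\tg}>0$, then $Z^g$ and $Z^{\tg}$ have the same spectrum if and only if
there is an $r>0$ such that $|\ip{\tg'}{d_k}|=r|\ip{g'}{d_k}|$ for all $k\in\NN$.
In this case $v_{\tg}=r^2v_g$.
\item[\rm(iii)] If $v_g=0$, then $N(g)=1$.
\end{itemize}
\end{Pro}

By (i), one spectrum is far from enough. For instance, continuum many processes $Y^g$ have the
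spectrum of the Wiener bridge, one of them corresponding to $g(t)=\sqrt2\,(t\wedge\frac12)$.
The two spectra are linked by the cosine transform
\[
 G(\mu):=\int_0^1g'(t)\cos(\mu t)\,\dd t,\qquad\mu\in\CC .
\]

\begin{Pro}\label{Pro2}
For all $g\in\cG$ and $\mu\in\CC$,
\begin{equation}\label{identity}
 G(\mu)^2=\frac{\sin\mu}{\mu}\,D_{Y^g}(\mu^2)-v_g\cos(\mu)\,D_{Z^g}(\mu^2).
\end{equation}
Consequently, if $g\sim\tg$ and $v_g=v_{\tg}$, then $\tg=\pm g$.
\end{Pro}

Formula \eqref{identity} is a version of Jacobi's determinant identity, whose analogue for
characteristic polynomials of graphs is well known (Godsil \cite[Chapter 4]{God}).
Its consequence is related to the recovery of a real bandlimited function from unsigned samples
(Thakur \cite{Tha}). Indeed, if $v_g>0$, then the two spectra give $|G|$ at the non-zero multiples of
$\pi/2$, but every second sample is divided by the unknown number $\sqrt{v_g}$.
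The new question is how many values of this number are compatible with the data.

\begin{Thm}\label{Thm3}
We have $N(g)\leq3$ for every $g\in\cG$. The bound is attained: the three functions
\begin{equation}\label{triple}
 g(t)=\frac{\alpha_1\,(t\wedge\frac13)+\alpha_2\,(t\wedge\frac23)+\alpha_3\,t}{\sqrt{41-16\sqrt3}},
 \qquad t\in[0,1],
\end{equation}
with $(\alpha_1,\alpha_2,\alpha_3)$ equal to $(2,-2\sqrt3,5)$, $(6,-2\sqrt3,3)$ and $(4,-4\sqrt3,1)$
belong to $\cG$ and have the same two spectra.
\end{Thm}

The upper bound is a special case of the following result.

\begin{Thm}\label{ThmGen}
Let $X=\sum_{j=1}^\infty\sqrt{\kappa_j}\,\xi_j\phi_j$, where $(\phi_j)$ is an orthonormal sequence in
a real Hilbert space, $\kappa_1>\kappa_2>\dots>0$ are summable and $\xi_j$ are independent standard
normal random variables.
Fix a unit vector $\eta\in\ell^2$ with $\eta_j\ne0$ for all $j$.
For a unit vector $h\in\ell^2$, let $X^h$ be $X$ conditioned on $\sum_jh_j\xi_j=0$, and let
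$X^{h,\eta}$ be $X$ conditioned on $\sum_jh_j\xi_j=\sum_j\eta_j\xi_j=0$.
Then, up to sign, at most three vectors $h$ yield any prescribed spectra of $X^h$ and $X^{h,\eta}$.
\end{Thm}

We now describe all cases of non-uniqueness.
For $\sigma,\tau\in\{-1,1\}^\NN$, define operators of norm one on $L^2([0,1])$ by
\[
 U_\sigma c_k:=\sigma_kc_k,\qquad V_\tau d_k:=\tau_kd_k\quad(k\in\NN),\qquad V_\tau\one:=0 .
\]
For $r\in(0,1)$, define $g_+,g_-\in\cG$ by
\begin{equation}\label{pair}
 w:=(I-rV_\tau U_\sigma)^{-1}\one=\sum_{n=0}^\infty(rV_\tau U_\sigma)^n\one,\qquad
 g_+':=\frac{U_\sigma w}{\|w\|},\qquad g_-':=\frac{w}{\|w\|}.
\end{equation}
We call $(g_+,g_-)$ the pair \emph{generated} by the parameters $(\sigma,\tau,r)$.

\begin{Thm}\label{ThmPairs}
If $\sigma$ is not constant, then $g_+\sim g_-$ and $v_{g_-}=r^2v_{g_+}>0$; in particular,
$g_-\neq\pm g_+$.
Conversely, if $g\sim\tg$ and $v_{\tg}<v_g$, then $(g,\tg)$ or $(-g,-\tg)$ is generated by some
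$(\sigma,\tau,r)$ with non-constant $\sigma$.
The set $\{g\in\cG:N(g)>1\}$ is of first category in $\cG$ with respect to the complete metric
$\|g'-\tg'\|$.
\end{Thm}

The next theorem covers, in particular, all the functions $g$ considered in \cite{BarLov}.
By a trigonometric polynomial of period $4$ we mean a finite linear combination of the functions
$\cos(n\pi t/2)$ and $\sin(n\pi t/2)$, $n=0,1,2,\dots$

\begin{Thm}\label{ThmSmooth}
Let $g\in\cG$ be such that $g'$ is absolutely continuous and $g''\in L^2([0,1])$.
\begin{itemize}
\item[\rm(i)] We have $N(g)\leq2$. If $g'(1)=0$, then $N(g)=1$.
\item[\rm(ii)] We have $N(g)=2$ if and only if $g$ or $-g$ is a member of a pair generated by some
$(\sigma,\tau,r)$ for which $\{k:\sigma_k=-1\}$ is finite and non-empty.
\item[\rm(iii)] If $g''$ is absolutely continuous and $N(g)=2$, then the parameters in {\rm(ii)} can be
chosen with $\tau_{k+2}=\tau_k$ for all large $k$, and $g'$ is a trigonometric polynomial of
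period $4$.
\end{itemize}
Conversely, for all parameters as in {\rm(ii)}, the functions $g_\pm'$ are absolutely continuous with
$g_\pm''\in L^2([0,1])$, and for all parameters as in {\rm(iii)} they are trigonometric polynomials
of period $4$.
\end{Thm}

Thus a Borg-type uniqueness theorem holds for every three times continuously differentiable
$g\in\cG$ outside countably many one-parameter families of elementary functions.

\begin{Rem}\label{RemSharp}
The smoothness assumption in (iii) is close to optimal. There is a $g\in\cG$ with $N(g)=2$ such
that $g''$ is H\"older continuous of every order less than $1$ and $g'$ is not a trigonometric
polynomial. We do not know whether $N(g)=3$ is possible for a continuously differentiable $g$.
\proofend
\end{Rem}

Next we turn to special cases. The first three functions below are the examples of \cite{BarLov}.
The last family shows that the bound in Theorem \ref{ThmSmooth}(i) is attained by analytic functions.

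\begin{Cor}\label{CorEx}
Each of the functions $t$, $\frac{\sqrt2}{\pi}\sin(\pi t)$ and
$\frac{2\sqrt2}{\pi}\sin(\frac{\pi t}{2})$ has $N(g)=1$.
On the other hand, let $b\in\RR\setminus\{0,-8/\pi^2,-16/\pi^2\}$ and
\[
 g(t):=C\Big(t+b\sin\frac{\pi t}{2}\Big),\qquad
 \tg(t):=C\Big(t-\Big(b+\frac{16}{\pi^2}\Big)\sin\frac{\pi t}{2}\Big),
\]
where $C>0$ is such that $g\in\cG$. Then $\tg\in\cG$, $g\sim\tg$ and $N(g)=2$.
\end{Cor}

Finally, the ambiguity disappears if the endpoint is given a weight instead of being tied down.

\begin{Cor}\label{CorWeight}
The laws of the random variables $\int_0^1(Y_t^g)^2\,\dd t$ and
$\int_0^1(Y_t^g)^2\,\dd t+(Y_1^g)^2$ determine $g\in\cG$ up to sign.
\end{Cor}

\section{Proofs}\label{Proofs}

We first recall how conditioning changes a Fredholm determinant.
Let $T$ be a Hilbert--Schmidt operator from a real separable Hilbert space $H$ into another one.
Put $K:=T^*T$, and let $(e_j)$ be an orthonormal basis of $H$ with $Ke_j=\kappa_je_j$.
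For an isonormal Gauss process $W$ on $H$, let $X:=\sum_jW(e_j)Te_j$.
If $L\subset H$ has a finite orthonormal basis $(u_i)$, then conditioning $X$ on $W|_L=0$ gives
$X-\sum_iW(u_i)Tu_i$. Its covariance operator is $TQ_LT^*$, where $Q_L$ is the orthogonal projection
onto $L^\perp$. Set
\[
 D(z):=\det(I-zK),\qquad D_L(z):=\det(I-zTQ_LT^*)=\det(I-zQ_LK).
\]
We write $D_h$ and $D_{h,\eta}$ when $L$ is spanned by $h$, and by $h$ and $\eta$, respectively.
For $a,b\in H$, let
\[
 m_{a,b}(z):=\ip{(I-zK)^{-1}a}{b}=\sum_j\frac{\ip{a}{e_j}\ip{b}{e_j}}{1-z\kappa_j}.
\]
The function $Dm_{a,b}$ is entire, and it is real on $\RR$.

\begin{Lem}\label{Lem}
Let $h,\eta\in H$ be unit vectors and $v:=1-\ip{h}{\eta}^2$. Then $D_h=Dm_{h,h}$ and
\begin{equation}\label{Jacobi}
 (Dm_{h,\eta})^2=D_\eta D_h-v\,D\,D_{h,\eta}.
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Let $P_L:=I-Q_L$. If $D(z)\ne0$, then
\[
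 I-zQ_LK=\big(I+P_L\,zK(I-zK)^{-1}\big)(I-zK).
\]
Since $I+zK(I-zK)^{-1}=(I-zK)^{-1}$, taking determinants gives $D_L=D\det(m_{u_i,u_j})_{i,j}$.
This proves $D_h=Dm_{h,h}$.
For a basis of $L$ which is not orthonormal, the right-hand side has to be divided by its Gram
determinant. Hence $vD_{h,\eta}=D(m_{h,h}m_{\eta,\eta}-m_{h,\eta}^2)$.
This is also true if $v=0$, since then $h=\pm\eta$. Multiplying by $D$ gives \eqref{Jacobi}.
\proofend

\bigskip

For the Wiener process we take $H=L^2([0,1])$, $(Tx)(t)=\int_0^tx(u)\,\dd u$ and
$W(x)=\int_0^1x(u)\,\dd B_u$.
Then $Y^g$ corresponds to the span of $g'$, and $Z^g$ to the span of $g'$ and $\one$.
To see the latter when $v_g>0$, use the orthonormal basis $g'$, $(\one-g(1)g')/\sqrt{v_g}$.

\bigskip

\noindent{\bf Proof of Proposition \ref{Pro1}.}
The functions $Tc_k$ are orthogonal with norms $1/\omega_k$. Hence $Kc_k=\omega_k^{-2}c_k$ and
$D(\mu^2)=\cos\mu$. By Lemma \ref{Lem},
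\begin{equation}\label{DY}
 D_{Y^g}(\mu^2)=\cos\mu\,\sum_{k=1}^\infty\frac{\omega_k^2\ip{g'}{c_k}^2}{\omega_k^2-\mu^2}.
\end{equation}
Similarly, the functions $Td_k$ are orthogonal with norms $1/(k\pi)$, so
$D_\one(\mu^2)=\sin(\mu)/\mu$.
If $v_g>0$, we apply Lemma \ref{Lem} to the restriction of $T$ to $\one^\perp$ and to the unit vector
$(g'-g(1)\one)/\sqrt{v_g}$. This gives
\begin{equation}\label{DZ}
 v_gD_{Z^g}(\mu^2)=\frac{\sin\mu}{\mu}\,M(\mu),\qquad
 M(\mu):=\sum_{k=1}^\infty\frac{k^2\pi^2\ip{g'}{d_k}^2}{k^2\pi^2-\mu^2}.
\end{equation}
Comparing the residues of the series in \eqref{DY} and \eqref{DZ}, and using \eqref{defv}, we obtain
(i) and (ii).
If $v_g>0$, then $M$ has a pole, so $D_{Z^g}\ne D_\one$. If $v_g=0$, then $D_{Z^g}=D_\one$.
This proves (iii).
\proofend

\bigskip

\noindent{\bf Proof of Proposition \ref{Pro2}.}
We have $(Kx)(t)=\int_t^1\int_0^sx(u)\,\dd u\,\dd s$. For $x(t)=\cos(\mu t)$ this gives
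$(I-\mu^2K)x=\cos(\mu)\one$. Therefore $D(\mu^2)m_{g',\one}(\mu^2)=G(\mu)$, and \eqref{identity} is
\eqref{Jacobi} with $h=g'$ and $\eta=\one$.

Here and below, $\tG$ denotes the cosine transform of $\tg'$.
If $g\sim\tg$ and $v_g=v_{\tg}$, then $\tG^2=G^2$. As both functions are entire, $\tG=G$ or $\tG=-G$.
Evaluating at the points $\omega_k$ gives $\tg=\pm g$.
\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{ThmGen}.}
We use Lemma \ref{Lem} with $H=\ell^2$, its standard basis $(e_j)$, and $Te_j=\sqrt{\kappa_j}\phi_j$.
Suppose that four unit vectors $h^{(1)},\dots,h^{(4)}$, distinct up to sign, yield the same two
spectra. The functions
\[
 F_1:=D_\eta D_{h^{(i)}},\qquad F_2:=D\,D_{h^{(i)},\eta}
\]
do not depend on $i$. They are entire, real on $\RR$, equal to $1$ at $0$, and have only real zeros.
With $\Phi_i:=Dm_{h^{(i)},\eta}$ and $v_i:=1-\ip{h^{(i)}}{\eta}^2$, formula \eqref{Jacobi} reads
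\begin{equation}\label{pencil}
 \Phi_i^2=F_1-v_iF_2,\qquad i=1,2,3,4.
\end{equation}

The numbers $v_i$ are distinct. Indeed, $v_i=v_l$ implies $\Phi_i=\pm\Phi_l$.
Since the $\kappa_j$ are distinct and the $\eta_j$ are non-zero, the residues of $m_{h,\eta}$
determine $h$. Hence $h^{(i)}=\pm h^{(l)}$, so $i=l$.

The meromorphic function $f:=F_1/F_2$ is not constant.
Otherwise $F_1=F_2$. Choosing $i$ with $v_i\neq0$ and writing $h=h^{(i)}$, we would get from
\eqref{pencil} that $m_{h,\eta}^2=(1-v_i)m_{h,h}m_{\eta,\eta}$.
Multiplying by $(1-z\kappa_j)^2$ and letting $z\to1/\kappa_j$ gives $v_ih_j^2\eta_j^2=0$ for every
$j$, which is impossible.

By \eqref{pencil}, the meromorphic function $\psi:=\Phi_1\Phi_2\Phi_3\Phi_4/F_2^2$ satisfies
\[
 \psi^2=(f-v_1)(f-v_2)(f-v_3)(f-v_4).
\]
It is not identically zero, and both $f$ and $\psi$ are real on $\RR$ away from their poles.
We now use the classical uniformization of such an equation by elliptic functions.
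The compact Riemann surface $S$ of the curve $y^2=\prod_{i=1}^4(x-v_i)$ has genus one, and
integration of the holomorphic differential $\dd x/y$ identifies it with a torus $\CC/\Lambda$
(see, e.g., Forster \cite[\S21]{For}).
Thus there is a non-constant elliptic function $\cP$ such that $(\cP,\cP'):\CC\to S$ is a covering
map. The pair $(f,\psi)$ defines a holomorphic map $\CC\to S$. Since $\CC$ is simply connected, this
map has a lift: there is an entire function $u$ with
\[
 f=\cP\circ u,\qquad\psi=\cP'\circ u .
\]
Then $f'=\psi u'$, so $u'$ is real on $\RR$. Hence $u(\RR)$ lies on a horizontal line.
Being doubly periodic, $\cP$ has infinitely many poles off this line.
If $u(z)$ were one of them, then $z$ would be a non-real pole of $f$, whereas $F_2$ has only real
zeros. So $u$ omits infinitely many values, and it is constant by Picard's theorem.
Then $f$ is constant, a contradiction.
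\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{Thm3}.}
For the upper bound, apply Theorem \ref{ThmGen} to $X=B$ with $\kappa_j=\omega_j^{-2}$,
$\xi_j=\int_0^1c_j(u)\,\dd B_u$, $\eta_j=\ip{\one}{c_j}$ and $h_j=\ip{g'}{c_j}$.

The functions \eqref{triple} belong to $\cG$, because in all three cases
\[
 (\alpha_1+\alpha_2+\alpha_3)^2+(\alpha_2+\alpha_3)^2+\alpha_3^2=3\,(41-16\sqrt3).
\]
Their cosine transforms are
\[
 G(\mu)=\frac{A(\mu/3)}{\mu\sqrt{41-16\sqrt3}},\qquad
 A(x):=\alpha_1\sin x+\alpha_2\sin2x+\alpha_3\sin3x .
\]
The function $A$ is odd, has period $2\pi$, vanishes at $0$ and $\pi$, and takes the following values.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|rrr|cc}
(\alpha_1,\alpha_2,\alpha_3)&A(\frac\pi6)&A(\frac\pi2)&A(\frac{5\pi}6)&A(\frac\pi3)&A(\frac{2\pi}3)\\ \hline
(2,-2\sqrt3,5)&3&-3&9&-(3-\sqrt3)&3+\sqrt3\\
(6,-2\sqrt3,3)&3&3&9&\sqrt3\,(3-\sqrt3)&\sqrt3\,(3+\sqrt3)\\
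(4,-4\sqrt3,1)&-3&3&9&-2\,(3-\sqrt3)&2\,(3+\sqrt3)
\end{array}
\]
Hence the three sequences $(|G(\omega_k)|)_{k\in\NN}$ coincide, and the three sequences
$(|G(k\pi)|)_{k\in\NN}$ are in the proportion $1:\sqrt3:2$.
Since $\ip{g'}{c_k}=\sqrt2G(\omega_k)$ and $\ip{g'}{d_k}=\sqrt2G(k\pi)$, Proposition \ref{Pro1} shows
that the three functions have the same two spectra. They are clearly distinct up to sign.
\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{ThmPairs}.}
From $w=\one+rV_\tau U_\sigma w$ and \eqref{pair} we get
\begin{equation}\label{coeff}
 \ip{g_-'}{c_k}=\sigma_k\ip{g_+'}{c_k},\qquad\ip{g_-'}{d_k}=r\tau_k\ip{g_+'}{d_k},\qquad k\in\NN .
\end{equation}
Thus $v_{g_-}=r^2v_{g_+}$. If these numbers were zero, then $g_+'$ and $g_-'$ would be constant, so
$U_\sigma\one=\pm\one$. As $\ip{\one}{c_k}\neq0$ for all $k$, the sequence $\sigma$ would be constant.
So they are positive, and $g_+\sim g_-$ by Proposition \ref{Pro1}.

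Conversely, let $g\sim\tg$ and $v_{\tg}<v_g$. By Proposition \ref{Pro1}, $v_{\tg}>0$, and with
$r:=\sqrt{v_{\tg}/v_g}$ there are $\sigma$ and $\tau$ such that
\begin{equation}\label{signs}
 \tg'=U_\sigma g',\qquad\tg'-\tg(1)\one=rV_\tau g'.
\end{equation}
For any such $\sigma$ and $\tau$ we have $g'=U_\sigma\tg'$ and
$(I-rV_\tau U_\sigma)\tg'=\tg(1)\one$. So $\tg'$ is a unit vector proportional to $w$, and
$(g,\tg)=\pm(g_+,g_-)$. Since $\tg\ne\pm g$, the sequence $\sigma$ is not constant.

The operators $U_\sigma$ and $V_\tau$ depend strongly continuously on $\sigma$ and $\tau$ in the
product topology, and the series in \eqref{pair} converges uniformly for $r\leq r_0<1$.
So $g_+$ and $g_-$ are continuous functions of $(\sigma,\tau,r)$.
By the above and Proposition \ref{Pro2}, the set $\{g:N(g)>1\}$ is therefore covered by countably
many compact sets. These are nowhere dense, because $\cG$ is isometric to the unit sphere of an
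infinite-dimensional Hilbert space.
\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{ThmSmooth}.}
Put $h:=g'$ and $\beta:=h(1)$. Integration by parts gives
\begin{equation}\label{parts}
 \mu G(\mu)=\beta\sin\mu-\int_0^1h'(t)\sin(\mu t)\,\dd t .
\end{equation}
Hence, by Parseval's identity,
\begin{equation}\label{Parseval}
 \sum_{k=1}^\infty\gamma_k=\|h'\|^2,\qquad\text{where}\quad\gamma_k:=k^2\pi^2\ip{h}{d_k}^2 .
\end{equation}
We will also use the formula
\begin{equation}\label{ck}
 \int_0^1c_k(t)\cos(\mu t)\,\dd t=\frac{(-1)^{k-1}\sqrt2\,\omega_k\cos\mu}{\omega_k^2-\mu^2}.
\end{equation}

In Steps 1--4 we suppose that $\tg\sim g$ and $\tg\ne\pm g$, and we write $\tih:=\tg'$.
By Propositions \ref{Pro1} and \ref{Pro2}, the numbers $v_g$ and $v_{\tg}$ are positive and
different. In particular, $\|h'\|>0$. With $\varrho:=\sqrt{v_{\tg}/v_g}\neq1$, there are signs
$\tau_k$ such that
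\begin{equation}\label{samples}
 |\tG(\omega_k)|=|G(\omega_k)|,\qquad\tG(k\pi)=\varrho\tau_kG(k\pi),\qquad k\in\NN .
\end{equation}
By \eqref{identity} and \eqref{DZ},
\begin{equation}\label{difference}
 \tG(\mu)^2-G(\mu)^2=(1-\varrho^2)\,\frac{\sin\mu\cos\mu}{\mu}\,M(\mu),\qquad
 M(\mu)=\sum_{k=1}^\infty\frac{\gamma_k}{k^2\pi^2-\mu^2}.
\end{equation}

\smallskip
\emph{Step 1: $\beta\ne0$.}
Suppose that $\beta=0$. By \eqref{parts} and Parseval's identity for the basis
$\sqrt2\sin(\omega_kt)$, we have $\sum_k\omega_k^2\ip{h}{c_k}^2=\|h'\|^2$.
By \eqref{samples}, this sum is unchanged when $h$ is replaced by $\tih$.
So the series $\tih=\sum_k\ip{\tih}{c_k}c_k$ can be differentiated termwise in $L^2([0,1])$.
Thus $\tih$ is absolutely continuous and $\|\tih'\|=\|h'\|$.
But now \eqref{Parseval} applies to $\tih$ as well, and gives $\|\tih'\|=\varrho\|h'\|$.
This contradicts $\varrho\ne1$.

\smallskip
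\emph{Step 2: after replacing $\tg$ by $-\tg$ if necessary, $\tih-h$ is a finite linear combination
of the $c_k$.}
Let $\Gamma$ be the union of the upper halves of the circles $|\mu-k\pi|=\pi/2$, $k\in\NN$.
It is a curve in a horizontal strip which passes through $\omega_1,\omega_2,\dots$ and tends to
infinity. On $\Gamma$, the functions $\sin\mu$, $\cos\mu$ and $1/\sin\mu$ are bounded.
By \eqref{parts} and the Riemann--Lebesgue lemma,
\begin{equation}\label{onGamma}
 \mu G(\mu)=\beta\sin\mu+o(1)\qquad\text{as $\mu\to\infty$ along $\Gamma$.}
\end{equation}
For $\mu\in\Gamma$ and $k\in\NN$ we have $|\mu+k\pi|\geq|\mu|$ and $|\mu-k\pi|\geq\pi/2$.
Hence, by \eqref{Parseval} and dominated convergence,
\[
 |\mu M(\mu)|\leq\sum_{k=1}^\infty\frac{\gamma_k}{|\mu-k\pi|}\to0
 \qquad\text{as $\mu\to\infty$ along $\Gamma$.}
\]
Since $\beta\ne0$, formulas \eqref{difference} and \eqref{onGamma} show that $(\tG/G)^2\to1$ along
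$\Gamma$. By continuity, $\tG/G$ tends to $1$ or to $-1$ along $\Gamma$.
We choose the sign of $\tg$, and accordingly that of $\tau$, so that the limit is $1$.
Then \eqref{samples} forces $\tG(\omega_k)=G(\omega_k)$ for all large $k$, as claimed.
By \eqref{ck}, it follows that
\begin{equation}\label{rational}
 \tG(\mu)-G(\mu)=R(\mu^2)\cos\mu ,
\end{equation}
where $R$ is a rational function with real coefficients which vanishes at infinity.

\smallskip
\emph{Step 3: proof of {\rm(i)} and {\rm(ii)}.}
Suppose that $g_1,g_2,g_3$ are equivalent and distinct up to sign, one of them being $g$.
Choose the signs of the other two as in Step 2, and number the functions so that
$v_{g_2}=\theta v_{g_1}+(1-\theta)v_{g_3}$ with $\theta\in(0,1)$.
By \eqref{identity}, the corresponding cosine transforms satisfy
$G_2^2=\theta G_1^2+(1-\theta)G_3^2$.
By \eqref{rational}, $G_i(\mu)=G_2(\mu)+R_i(\mu^2)\cos\mu$ for $i=1,3$, with non-zero real rational
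functions $R_1$ and $R_3$. Substitution gives
\[
 2G_2(\mu)\big(\theta R_1+(1-\theta)R_3\big)(\mu^2)
 =-\cos\mu\,\big(\theta R_1^2+(1-\theta)R_3^2\big)(\mu^2).
\]
The right-hand side is not identically zero. So $G_2$ is a rational function times $\cos\mu$, and
$G_2(\omega_k)=0$ for large $k$.
However, $\omega_k|G_2(\omega_k)|=\omega_k|G(\omega_k)|\to|\beta|\ne0$ by \eqref{onGamma}.
This contradiction, together with Step 1, proves (i).

The ``if'' part of (ii) follows from (i) and Theorem \ref{ThmPairs}.
For the ``only if'' part, note that \eqref{signs} holds, with the roles of $g$ and $\tg$ interchanged
if $\varrho>1$, for $r=\varrho\wedge\varrho^{-1}$, the sequence $\tau$ in \eqref{samples}, and, by
Step 2, a sequence $\sigma$ with finitely many negative terms.
Now apply the argument following \eqref{signs}.

\smallskip
\emph{Step 4: the signs $\tau_k$.}
By \eqref{difference} and \eqref{rational},
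\[
 \mu^2R(\mu^2)\,\frac{\mu\big(\tG(\mu)+G(\mu)\big)}{\sin\mu}=(1-\varrho^2)\,\mu^2M(\mu).
\]
Let $\mu=\ii y$ with $y\to+\infty$. Then $\mu^2M(\mu)\to-\|h'\|^2$ by \eqref{Parseval}.
Further, $\mu G(\mu)/\sin\mu\to\beta$ by \eqref{parts} and dominated convergence, and the same holds
for $\tG$ by \eqref{rational}. As $R$ is rational, we conclude that
\[
 \lim_{|z|\to\infty}zR(z)=-\frac{(1-\varrho^2)\|h'\|^2}{2\beta}.
\]
At $\mu=k\pi$, formulas \eqref{samples} and \eqref{rational} give
$(\varrho\tau_k-1)G(k\pi)=(-1)^kR(k^2\pi^2)$.
Since $1-\varrho^2=(1-\varrho\tau_k)(1+\varrho\tau_k)$, we obtain
\begin{equation}\label{asymp}
 (-1)^kk^2\pi^2G(k\pi)=(1+\varrho\tau_k)\frac{\|h'\|^2}{2\beta}+o(1)\qquad\text{as $k\to\infty$.}
\end{equation}
If $h'$ is absolutely continuous, then a second integration by parts in \eqref{parts} and the
Riemann--Lebesgue lemma give
\begin{equation}\label{twice}
 (-1)^kk^2\pi^2G(k\pi)=h'(1)-(-1)^kh'(0)+o(1).
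\end{equation}
Comparing this with \eqref{asymp}, we see that $\tau_k$ converges along the even integers and along
the odd integers. So $\tau_{k+2}=\tau_k$ for all large $k$.

\smallskip
\emph{Step 5: the converse statements and the end of the proof of {\rm(iii)}.}
Let $(\sigma,\tau,r)$ be as in (ii). Then $p:=g_+'-g_-'$ is a finite linear combination of the $c_k$,
and \eqref{coeff} gives
\begin{equation}\label{multiplier}
 \ip{g_+'}{d_k}=\frac{\ip{p}{d_k}}{1-r\tau_k},\qquad k\in\NN .
\end{equation}
By \eqref{ck}, these coefficients are $O(k^{-2})$. So $g_+'$, and with it $g_-'$, is absolutely
continuous with a square integrable derivative.

Suppose in addition that $\tau_{k+2}=\tau_k$ for large $k$. Then
$(1-r\tau_k)^{-1}=a_0+(-1)^ka_1$ for large $k$, with some $a_0,a_1\in\RR$.
Since $d_k(1-t)=(-1)^kd_k(t)$, formula \eqref{multiplier} shows that
\[
 g_+'(t)-a_0\,p(t)-a_1\,p(1-t)
\]
is a finite linear combination of $\one$ and the $d_k$.
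Hence $g_+'$ and $g_-'$ are trigonometric polynomials of period $4$.
Together with Steps 3 and 4, this also proves (iii).
\proofend

\bigskip

\noindent{\bf An example for Remark \ref{RemSharp}.}
Let $r=1/2$, let $\sigma_k=-1$ exactly for $k=1$, and let $\tau_k=-1$ exactly for $k=2^j$, $j\in\NN$.
By Theorem \ref{ThmSmooth}, $N(g_+)=2$. In \eqref{multiplier} we have $p=ac_1$ with some $a\ne0$, so
\[
 g_+'=\mathrm{const}+2ac_1-\frac{4a}{3}\sum_{j=1}^\infty\ip{c_1}{d_{2^j}}\,d_{2^j},
 \qquad\text{where}\quad\ip{c_1}{d_k}=\frac{4(-1)^k}{\pi(1-4k^2)}.
\]
For $\alpha\in(0,1)$, the derivative of the $j$th term has $\alpha$-H\"older norm
$O(2^{-(1-\alpha)j})$. Thus $g_+''$ is H\"older continuous of order $\alpha$.
On the other hand, $k^2\ip{g_+'}{d_k}$ has two different limit points along the even integers.
So \eqref{twice} fails for $g_+$, and $g_+''$ is not absolutely continuous.
In particular, $g_+'$ is not a trigonometric polynomial.
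\proofend

\bigskip

\noindent{\bf Proof of Corollary \ref{CorEx}.}
For the first function use Proposition \ref{Pro1}(iii), and for the third one Theorem
\ref{ThmSmooth}(i). For the second one, $g'=d_1$, so $G(k\pi)=0$ for $k\geq2$.
This is incompatible with \eqref{asymp}, because $|1+\varrho\tau_k|\geq|1-\varrho|>0$.

In the last example, $\tg'-g'$ is a multiple of $c_1$, and
\[
 \ip{g'}{c_1}=\frac{C}{\sqrt2}\Big(\frac4\pi+\frac{b\pi}{2}\Big)=-\ip{\tg'}{c_1}.
\]
So $\tg\in\cG$, and $Y^g$ and $Y^{\tg}$ have the same spectrum.
Since $b\ne0$ and $b\neq-16/\pi^2$, each of $\{g',\one\}$ and $\{\tg',\one\}$ has the same span as
$\{c_1,\one\}$. Hence $Z^g=Z^{\tg}$. Finally, $\tg\neq\pm g$ because $b\ne-8/\pi^2$, and Theorem
\ref{ThmSmooth}(i) gives $N(g)=2$.
\proofend

\bigskip

\noindent{\bf Proof of Corollary \ref{CorWeight}.}
Let $K_0$ be the compression of $K$ to the orthogonal complement of $g'$, and let
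$x:=\one-g(1)g'$, so that $\|x\|^2=v_g$.
The second random variable is the squared norm of the Gauss vector $(Y^g,Y^g_1)$ in
$L^2([0,1])\oplus\RR$, whose spectrum consists of the non-zero eigenvalues of
$K_0+\ip{\cdot}{x}x$. Its Fredholm determinant is
\[
 D_{Y^g}(z)\Big(1-z\ip{(I-zK_0)^{-1}x}{x}\Big)=D_{Y^g}(z)-z\,v_gD_{Z^g}(z).
\]
This equality is trivial if $v_g=0$. Otherwise it is the first assertion of Lemma \ref{Lem},
applied on the orthogonal complement of $g'$ to the unit vector $x/\sqrt{v_g}$.
Thus the two laws determine $D_{Y^g}$ and $v_gD_{Z^g}$. By \eqref{identity} they determine $G^2$,
and hence $g$ up to sign.
\proofend

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{Connections with non-critical perturbations}\label{App}

In the terminology of Nazarov \cite{Naz}, the process \eqref{defY} is a \emph{critical} perturbation
of the Wiener process. We show here that below the critical normalization there is no ambiguity, in
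line with the two-spectra theorems of Borg \cite{Bor} and Zolotarev \cite{Zol}.

Let $g$ be absolutely continuous with $g(0)=0$ and $q:=\|g'\|^2<1$.
Let $Y^g$ now be a centred Gauss process with covariance function $s\wedge t-g(s)g(t)$, put
$v_g:=1-g(1)^2>0$, and define $Z^g$ by \eqref{defZ}.
We apply Lemma \ref{Lem} with
\[
 H=L^2([0,1])\oplus\RR,\qquad T(x,a)=\int_0^{\,\cdot}x(u)\,\dd u,\qquad
 h=(g',\sqrt{1-q}),\qquad\eta=(\one,0).
\]
It shows that \eqref{identity} remains valid, and that for $z<0$
\[
 v_g\,\frac{D(z)D_{Z^g}(z)}{D_\eta(z)D_{Y^g}(z)}
 =1-\frac{m_{h,\eta}(z)^2}{m_{h,h}(z)\,m_{\eta,\eta}(z)} .
\]
Put $h_0:=(g',0)$. For $z<0$ we have $m_{h,h}=1-q+m_{h_0,h_0}\geq1-q$ and, by the Cauchy--Schwarz
inequality, $m_{h,\eta}^2\leq m_{h_0,h_0}m_{\eta,\eta}$.
Moreover, $m_{h_0,h_0}(z)\to0$ as $z\to-\infty$. So the right-hand side tends to $1$, and
\begin{equation}\label{limit}
 v_g=\lim_{y\to\infty}\frac{D_{Y^g}(-y^2)}{y\,D_{Z^g}(-y^2)} .
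\end{equation}
Therefore, among the functions with $\|g'\|<1$, the two spectra determine $v_g$, and by
\eqref{identity} they determine $g$ up to sign.
For $q=1$ the lower bound on $m_{h,h}$ is lost. Theorem \ref{Thm3} shows that no formula can then
replace \eqref{limit}, but that at most three values of $v_g$ are compatible with the two spectra.

\begin{thebibliography}{99}

\bibitem{BarLov}
M.~Barczy and R.~L. Lovas.
Karhunen--Lo\`eve expansion for a generalization of Wiener bridge.
arXiv:1602.05084, 2016.

\bibitem{Bor}
G.~Borg.
Eine Umkehrung der Sturm--Liouvilleschen Eigenwertaufgabe.
{\em Acta Math.}, 78:1--96, 1946.

\bibitem{ChiKleMar}
P.~Chigansky, M.~Kleptsyna and D.~Marushkevych.
On the eigenproblem for Gaussian bridges.
arXiv:1706.09298, 2017.

\bibitem{Dar}
D.~A. Darling.
The Cram\'er--Smirnov test in the parametric case.
{\em Ann. Math. Statist.}, 26:1--20, 1955.

\bibitem{DobHry}
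O.~Dobosevych and R.~Hryniv.
Direct and inverse spectral problems for rank-one perturbations of self-adjoint operators.
arXiv:2007.08841, 2020.

\bibitem{For}
O.~Forster.
{\em Lectures on Riemann Surfaces}.
Springer, New York, 1981.

\bibitem{God}
C.~D. Godsil.
{\em Algebraic Combinatorics}.
Chapman \& Hall, New York, 1993.

\bibitem{Naz}
A.~I. Nazarov.
On a set of transformations of Gaussian random functions.
arXiv:0805.1967, 2008.

\bibitem{NazPet}
A.~Nazarov and Yu.~Petrova.
$L_2$-small ball asymptotics for Gaussian random functions: a survey.
arXiv:2305.08927, 2023.

\bibitem{Pet}
Yu.~Petrova.
$L_2$-small ball asymptotics for a family of finite-dimensional perturbations of Gaussian functions.
arXiv:1905.07804, 2019.

\bibitem{Tha}
G.~Thakur.
Reconstruction of bandlimited functions from unsigned samples.
arXiv:1007.0198, 2010.

\bibitem{Zol}
V.~A. Zolotarev.
Direct and inverse problems for an operator with nonlocal potential.
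{\em Sb. Math.}, 203(12):1785--1807, 2012.

\end{thebibliography}

\end{document}
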